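\documentclass[11pt]{article}

\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,array}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\K}{\mathbb K}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathsf A}
\newcommand{\uA}{\underline{\mathsf A}}
\newcommand{\OO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\wid}{\operatorname{wd}}
\newcommand{\diag}{\operatorname{diag}}

\title{Superlinear Additive Complexity of Derivative B\'ezout Inversion,\\
Multipoint Evaluation, and Symmetric Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

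\begin{document}
\maketitle

\begin{abstract}
Let $Z(X)=\prod_{i=1}^m(X-a_i)$, and let $(s,t)$ be the pair of least degree
with $sZ+tZ'=1$.  We ask how many additions and subtractions are needed to
compute this pair from the nodes when multiplications, divisions, and
constants are free.  Over every field, a rational straight-line program needs
\[
  \Omega(m\log m/\log\log m)
\]
of them.  The same holds for multipoint evaluation, interpolation, the
elementary symmetric functions, the single polynomial
$e_{\lfloor m/2\rfloor}$, and the Vandermonde determinant.  To our knowledge
these are the first superlinear lower bounds on additive complexity, in
unrestricted programs, for explicit polynomials of polynomially bounded
degree.  In characteristic zero the bound holds even for deciding whether the
pair exists, by computation trees with zero tests or, over $\R$, sign tests.
The straight-line bounds also apply to approximate (border) computation.  In
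that model and in characteristic zero, $O(m\log m)$ additions suffice, so the
bounds are optimal there up to a factor $\log\log m$.  We do not decide
whether $O(m\log m)$ operations suffice in total for exact computation.
\end{abstract}

\section{Introduction}

Distinct nodes $a_1,\ldots,a_m$ in a field $\K$ determine
$Z=\prod_i(X-a_i)$ and exactly one pair of polynomials with
\begin{equation}\label{eq:bezout}
  sZ+tZ'=1,\qquad \deg t<m,\quad \deg s<m-1.
\end{equation}
Zeng~\cite{Zeng2026} showed that, generically and in characteristic zero,
computing this pair is equivalent to multipoint evaluation.  By recovering $Z$
from $(s,t)$, he also deduced from Strassen's theorem~\cite{Strassen1973} that
the pair requires $\Omega(m\log m)$ nonscalar operations.

That bound concerns multiplications and divisions, and for these the classical
algorithms are already optimal~\cite{BorodinMoenck1974,Strassen1973}.  Their
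extra logarithm is spent on linear operations.  It is therefore natural to
ask whether the additions must be superlinear in number, or whether one could
trade them for multiplications.

The degree method cannot answer this question, because a program with few
additions can have arbitrarily large degree.  The known methods for
\emph{additive complexity} are of two kinds; see~\cite[Chapter~12]{BCS1997}.
Independence arguments, as in~\cite{KirkpatrickKedem1977}, are limited by the
number of inputs and outputs when the coefficients lie in the prime field.
Root counting began with Borodin and Cook~\cite{BorodinCook1976}.  It gives
$\Omega(\sqrt{\log N})$ additions for $N$ real
zeros~\cite{Grigoriev1982,Risler1985}, and $\Omega(\log N/\log\log N)$ for $N$
zeros in a fixed $p$-adic field~\cite{Rojas2002}.  A bound of the first shape
is also known for trees with Pfaffian gates~\cite{GrigorievVorobjov1996}.  For
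$N=m!$, neither shape exceeds $O(m)$.  Superlinear bounds such as
Morgenstern's~\cite{Morgenstern1973} restrict the program.

We prove three things.
\begin{enumerate}[leftmargin=2.1em]
\item Over every field, $\Omega(m\log m/\log\log m)$ additions are necessary
  for a rational straight-line program that computes or approximates $t$,
  multipoint evaluation, interpolation, the coefficients of $Z$, the
  Vandermonde determinant, or $e_{\lfloor m/2\rfloor}$
  (Theorem~\ref{thm:main}).  There is no restriction on depth, constants, or
  the number of multiplications.  These are additive counterparts of theorems
  of Strassen and of Baur and Strassen~\cite{Strassen1973,BaurStrassen1983}.
\item In characteristic zero, the same number is needed to decide whether
  \eqref{eq:bezout} is solvable, that is, whether the nodes are distinct.
  Tests against zero are free as well (Theorem~\ref{thm:decision}).  This is an
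  additive counterpart of Ben-Or's bound~\cite{BenOr1983}.
\item In characteristic zero, all the maps in the first item can be
  approximated with $O(m\log m)$ additions.  For the coefficients of $Z$ this
  order is optimal among approximating programs of logarithmic additive depth
  (Section~\ref{sec:upper}).
\end{enumerate}

The argument has two steps.  Logarithmic differentiation turns every
multiplication into a constant linear operation, and turns every addition into
one scalar parameter on which the Jacobian depends with rank one.  All minors
of the Jacobian are then multilinear in the parameters.  On the other hand,
the Jacobians of our problems specialize to all $m!$ permutation patterns, and
these patterns are separated by products of only $\lceil\log_2m\rceil$ minors.
Comparing dimensions gives the bound.

The closest earlier idea is that of Shoup and
Smolensky~\cite{ShoupSmolensky1997}.  They count products of matrix entries to
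prove that evaluation at suitable fixed points needs size
$\Omega(m\log m/\log d)$ in depth $d$.  We count products of minors, whose
multilinearity is familiar from Lindstr\"om's lemma~\cite{Lindstrom1973}, and
this removes the dependence on depth.  Differentiating a program with respect
to its nodes is also the main device of~\cite{Zeng2026}.  The degeneration in
Section~\ref{sec:decision} follows the use of infinitesimals
in~\cite{GKV1997}.

Our results are lower bounds and approximate upper bounds.  They leave open the
existence of an exact algorithm with $O(m\log m)$ operations in total.

\section{Models and normal form}\label{sec:model}

\subsection{Exact and approximate additive complexity}

Logarithms are to base $2$, and the word \emph{addition} includes subtraction.
A rational straight-line program (SLP) over $\K$ computes in the field
$\K(a)=\K(a_1,\ldots,a_N)$.  It starts from the variables and from arbitrary
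constants, uses the four operations, and never divides by the zero function.
For $f=(f_1,\ldots,f_r)\in\K(a)^r$, let $\A(f)$ be the least number of
additions in an SLP for $f$.

Let $\eps$ be a further indeterminate, and let $\OO\subset\K(a,\eps)$ be the
localization of $\K(a)[\eps]$ at $(\eps)$.  Setting $\eps=0$ is a homomorphism
$\OO\to\K(a)$, called \emph{reduction}.  Each $\partial/\partial a_i$ preserves
$\OO$ and commutes with reduction.  An SLP over $\K(\eps)$ \emph{approximates}
$f$ if it computes some $\tilde f\in\OO^r$ that reduces to $f$.  Let $\uA(f)$
be the least number of additions in such a program.  Then
\[
  \uA(f)\le\A(f).
\]
Neither quantity increases when $\K$ is extended, or when some of the variables
are adjoined to the ground field and regarded as constants.

Over an infinite field, lower bounds for $\A$ also cover branching algorithms.
Indeed, a finite computation tree that computes $f$ on a nonempty
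Zariski-open set has a path taken by a Zariski-dense set of inputs, and this
path is an SLP for $f$.

\subsection{Normal form and the six problems}

The following normal form is standard; compare~\cite{BorodinCook1976}.

\begin{lemma}[Normal form]\label{lem:normal}
To an SLP with $\ell$ additions one can attach polynomials
\[
  g_j=p_j+q_j\qquad(1\le j\le\ell),
\]
one for each addition, with the following properties.  Each of $p_j,q_j$ is a
\emph{term}, meaning a constant times a product of variables and earlier
$g_i$, with repetitions allowed.  Every intermediate result is a quotient of
two terms.  If the program runs at a point without dividing by zero, then none
of the denominators vanishes at that point.
\end{lemma}

\begin{proof}
Give variables and constants the denominator $1$.  For operands $P/Q$ and
$P'/Q'$, represent their product by $PP'/(QQ')$ and their quotient by
$PQ'/(QP')$.  Represent their sum or difference by $g/(QQ')$, where
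$g=PQ'\pm P'Q$ is the new polynomial.  The claims follow by induction.
\end{proof}

We consider the following maps, all defined over the prime field.  Write $e_k$
for the $k$th elementary symmetric function of $a_1,\ldots,a_m$.
\begin{enumerate}[label=(P\arabic*),leftmargin=3em]
\item The coefficients of $Z$, equivalently $e_1,\ldots,e_m$.
\item Evaluation: from the nodes and the coefficients of a polynomial $P$ of
  degree $<m$, compute $P(a_1),\ldots,P(a_m)$.
\item Interpolation: from the nodes and these values, compute the
  coefficients of $P$.
\item The coefficients of the cofactor $t$ in \eqref{eq:bezout}.
\item The Vandermonde determinant $\Delta=\prod_{i<j}(a_j-a_i)$.
\item The single polynomial $e_{\lfloor m/2\rfloor}$.
\end{enumerate}
Programs for (P2) and (P3) need not be linear in the coefficients or values.
A lower bound for (P4) is also a lower bound for the pair $(s,t)$.

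\section{Linearizing the additions}\label{sec:linear}

A matrix $M$ of polynomials in $U_1,\ldots,U_\nu$ is a \emph{rank-one family in
$\nu$ parameters} if, for every $j$, one can write
\[
  M=M_0+U_jM_1,
\]
where $M_0,M_1$ do not involve $U_j$ and $M_1$ has rank at most one.

\begin{lemma}\label{lem:families}
Every minor of a rank-one family has degree at most one in each parameter.
Transposes and submatrices of rank-one families are rank-one families.  So are
sums and products of rank-one families in disjoint sets of parameters.
\end{lemma}

\begin{proof}
The coefficient of $U_j^k$ in a minor of $M_0+U_jM_1$ is a linear combination
of $k\times k$ minors of $M_1$.  It therefore vanishes for $k\ge2$.  In a sum
or product with disjoint parameters, $U_j$ occurs in only one operand, and
multiplying $M_1$ by another matrix cannot increase its rank.  The remaining
claims are immediate.
\end{proof}

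Let $W$ be a matrix over $\K(a)$.  Its \emph{width} $\wid(W)$ is the least $\nu$
for which there are a rank-one family $M$ over $\K(\eps)$ in $\nu$ parameters
and a vector $u\in\K(a,\eps)^\nu$ such that $M(u)$ has entries in $\OO$ and
reduces to $W$.  Nothing is charged for computing $u$.  Constant matrices have
width zero, and an $n\times n$ diagonal matrix has width at most $n$.  By
Lemma~\ref{lem:families}, width is subadditive under sums and products, and it
does not increase under transposition or passage to a submatrix.

\begin{theorem}[Linearization]\label{thm:linear}
Let $\K$ be any field, let $f\in\K(a_1,\ldots,a_N)^r$, and put $\ell=\uA(f)$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item The Jacobian $J_f=(\partial f_i/\partial a_j)$ has width at most
  $\ell+N+r$.
\item Suppose that $r=1$ and $f\ne0$.  Let $x_1,\ldots,x_n,y_1,\ldots,y_n$ be
  $2n$ different variables among the $a_i$.  Then
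  \[
   \wid\Bigl(\partial_{x_i}\frac{\partial_{y_j}f}{f}\Bigr)_{i,j}\le3\ell+2n,
   \qquad
   \wid\bigl(\partial_{x_i}\partial_{y_j}f\bigr)_{i,j}\le3\ell+5n.
  \]
\end{enumerate}
\end{theorem}

\begin{proof}
Take an optimal approximating program, with output $\tilde f$, and apply
Lemma~\ref{lem:normal} over $\K(\eps)$.  Discard each $g_j$ that is the zero
polynomial, replacing the terms that contain it by zero.  If exactly one of
$p_j,q_j$ is zero, then $g_j$ is itself a term and can be substituted away.  We
may thus assume that all $p_j,q_j,g_j$ are nonzero, and that there are at most
$\ell$ indices $j$.

Put $\theta_i=a_i\,\partial/\partial a_i$.  For $h\ne0$, define the row vector
\[
  G(h)=(\theta_1h/h,\ldots,\theta_Nh/h).
\]
Then $G(hh')=G(h)+G(h')$, constants are sent to zero, and $G(a_i)$ is the $i$th
unit vector.  Set
\[
  u_j=q_j/g_j,\qquad \gamma_j=G(q_j)-G(p_j).
\]
Differentiating $g_j=p_j+q_j$ gives
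\begin{equation}\label{eq:first}
  G(g_j)=G(p_j)+u_j\gamma_j.
\end{equation}
Here $G(p_j)$ and $\gamma_j$ are fixed integer combinations of unit vectors and
of the $G(g_i)$ with $i<j$.

Run the recursion \eqref{eq:first} with indeterminates $U_j$ in place of the
$u_j$, and call the resulting rows $\widehat G(g_j)$ and $\widehat\gamma_j$.
Fix $j$.  We claim that for every $i$
\begin{equation}\label{eq:rankone}
  \widehat G(g_i)=B_i+U_j\,c_i\,\widehat\gamma_j,
\end{equation}
where the rows $B_i,\widehat\gamma_j$ and the scalar $c_i$ do not involve $U_j$.
For $i<j$ take $c_i=0$, and for $i=j$ take $c_i=1$.  For $i>j$, the row
$\widehat G(g_i)$ is a linear combination of unit vectors and earlier rows, with
coefficients free of $U_j$.  This proves \eqref{eq:rankone} by induction.
Consequently, any matrix whose rows are integer combinations of unit vectors
and the $\widehat G(g_i)$ is a rank-one family in at most $\ell$ parameters.

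Each nonzero $\tilde f_i$ is a quotient of terms, so $G(\tilde f_i)$ is such a
combination evaluated at $u$.  Use a zero row when $\tilde f_i=0$.  We obtain a
rank-one family $M$ with
\begin{equation}\label{eq:jacobian}
  J_{\tilde f}=\diag(\tilde f_i)\,M(u)\,\diag(a_j^{-1}).
\end{equation}
The two diagonal factors need $r+N$ further parameters.  The left side has
entries in $\OO$ and reduces to $J_f$.  This proves (i).

For (ii), let $H(h)$ be the $N\times N$ matrix whose $i$th row is
$\theta_iG(h)$.  Again $H(hh')=H(h)+H(h')$, and $H$ vanishes on constants and
variables.  By \eqref{eq:first},
\[
  G(u_j)=G(q_j)-G(g_j)=(1-u_j)\gamma_j.
\]
Differentiating \eqref{eq:first} once more therefore gives
\[
  H(g_j)=H(p_j)+u_j\bigl(H(q_j)-H(p_j)\bigr)
         +u_j(1-u_j)\,\gamma_j^{\mathsf T}\gamma_j.
\]
By induction there are $\lambda_j\in\K(a,\eps)$ such that
\[
  H(\tilde f)=\sum_j\lambda_j\gamma_j^{\mathsf T}\gamma_j
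  =\Gamma^{\mathsf T}\diag(\lambda_j)\,\Gamma,
\]
where $\Gamma$ has rows $\gamma_j$.  Each of the three factors is a value of a
rank-one family in at most $\ell$ parameters.  Giving them disjoint parameter
sets shows that $H(\tilde f)$ is a value of a family in at most $3\ell$
parameters.

The $(x_i,y_j)$ entry of $H(\tilde f)$ is
$x_iy_j\,\partial_{x_i}(\partial_{y_j}\tilde f/\tilde f)$, and removing the
factors $x_i,y_j$ costs $2n$ parameters.  Since $f\ne0$, the function $\tilde f$
is a unit of $\OO$.  The entries thus lie in $\OO$ and have the required
reductions, which gives the first inequality.  For the second, use
\[
 \partial_{x_i}\partial_{y_j}f
 =f\cdot\Bigl(\partial_{x_i}\frac{\partial_{y_j}f}{f}
   +\frac{\partial_{x_i}f}{f}\,\frac{\partial_{y_j}f}{f}\Bigr).
\]
The last summand is the all-ones matrix multiplied on both sides by diagonal
matrices, so it has width at most $2n$.  The factor $f$ costs $n$ more.
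\end{proof}

\section{Counting permutations}\label{sec:count}

An $n\times n$ matrix has \emph{pattern} $\pi\in S_n$ if its nonzero entries are
exactly those in the positions $(\pi(j),j)$.  A matrix $C$ over $\K$ is a
\emph{limit} of $W\in\K(a)^{n\times n}$ if there is a curve
$a(\tau)\in\K(\tau)^N$ such that $W(a(\tau))$ is defined, is regular at
$\tau=0$, and has value $C$ there.  Constant curves are allowed, so every value
of $W$ is a limit.

\begin{theorem}[Pattern bound]\label{thm:pattern}
Let $n\ge2$ and $b=\lceil\log n\rceil$.  Suppose that $W\in\K(a)^{n\times n}$
has a limit with pattern $\pi$ for every $\pi$ in a set $\Pi\subseteq S_n$.
Then
\[
  |\Pi|\le(b+1)^{\wid(W)}.
\]
\end{theorem}

\begin{proof}
For $0\le k<b$, let $I_k$ be the set of $j\in\{1,\ldots,n\}$ for which the $k$th
binary digit of $j-1$ is one.  For an $n\times n$ matrix $C$, put
\[
  \Phi_\pi(C)=\prod_{k=0}^{b-1}\det C[\pi(I_k),I_k],
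\]
where $C[I,I']$ is the submatrix with rows $I$ and columns $I'$.

If $C$ has pattern $\sigma$, then the $k$th factor is nonzero exactly when
$\sigma(I_k)=\pi(I_k)$.  A permutation that preserves every $I_k$ preserves all
binary digits, so it is the identity.  Hence, for such $C$,
\begin{equation}\label{eq:separate}
  \Phi_\pi(C)\ne0\quad\Longleftrightarrow\quad\pi=\sigma.
\end{equation}

Let $M$ and $u$ witness $\wid(W)=\nu$.  By Lemma~\ref{lem:families}, each
$\Phi_\pi(M)$ has degree at most $b$ in every parameter.  Such polynomials form
a vector space of dimension $(b+1)^\nu$ over $\K(\eps)$.  If $|\Pi|>(b+1)^\nu$,
there is a nontrivial relation
\[
  \sum_{\pi\in\Pi}c_\pi\Phi_\pi(M)=0,\qquad c_\pi\in\K(\eps).
\]
Multiply by a power of $\eps$ so that all $c_\pi$ are regular at $\eps=0$ and
$c_\sigma(0)\ne0$ for some $\sigma$.  Substituting $u$ and reducing gives
$\sum_\pi c_\pi(0)\Phi_\pi(W)=0$.  This identity passes to every limit of $W$.
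At a limit with pattern $\sigma$ it contradicts \eqref{eq:separate}.
\end{proof}

In particular, if all $n!$ patterns occur, then
\begin{equation}\label{eq:Lambda}
  \wid(W)\ge\Lambda(n):=\frac{\log n!}{\log(\lceil\log n\rceil+1)}
  =(1+o(1))\,\frac{n\log n}{\log\log n}.
\end{equation}

\section{Lower bounds in every characteristic}\label{sec:lower}

Symmetry alone already forces many additions.

\begin{theorem}[Symmetric maps]\label{thm:symmetric}
Let $\K$ be any field and $m\ge2$.  If $f_1,\ldots,f_m\in\K(a_1,\ldots,a_m)$ are
symmetric and $\det J_f\ne0$, then
\[
  \uA(f)\ge\Lambda(m)-2m.
\]
\end{theorem}

\begin{proof}
We may assume that $\K$ is algebraically closed.  Choose $\omega\in\K^m$ such
that $J_f$ is defined at every permutation of $\omega$ and is invertible at
$\omega$.  By symmetry, at the point $a_j=\omega_{\pi(j)}$ the $j$th column of
$J_f$ equals column $\pi(j)$ of $J_f(\omega)$.  Hence
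$W=J_f(\omega)^{-1}J_f$ takes a value with pattern $\pi$, for every $\pi$.
Theorem~\ref{thm:linear} gives $\wid(W)\le\uA(f)+2m$, and \eqref{eq:Lambda}
finishes the proof.
\end{proof}

\begin{theorem}[Additive lower bounds]\label{thm:main}
Let $\K$ be any field and $m\ge10$.  The approximate additive complexity $\uA$,
and hence also $\A$, is at least
\[
\begin{array}{ll}
 \Lambda(m)-2m & \text{for \textup{(P1)}},\\[2pt]
 \Lambda(m)-3m & \text{for \textup{(P2)} and \textup{(P3)}},\\[2pt]
 \Lambda(\lfloor m/2\rfloor)-2m & \text{for \textup{(P4)}},\\[2pt]
 \tfrac13\Lambda(\lfloor m/2\rfloor)-m & \text{for \textup{(P5)}},\\[2pt]
 \tfrac13\Lambda(\lfloor (m-2)/4\rfloor)-m & \text{for \textup{(P6)}}.
\end{array}
\]
Each of these is $\Omega(m\log m/\log\log m)$, with a constant independent
of~$\K$.
\end{theorem}

\begin{proof}
Assume that $\K$ is algebraically closed.  In each case let $\ell$ be the value
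of $\uA$.  We exhibit a matrix of small width that takes every pattern, and
apply \eqref{eq:Lambda}.

\emph{The coefficients of $Z$.}  The Jacobian determinant of $e_1,\ldots,e_m$ is
$\pm\Delta$, which is nonzero in every characteristic.  Theorem~\ref{thm:symmetric}
applies.

\emph{Evaluation and interpolation.}  Let $V(a)$ be the Vandermonde matrix with
rows $(1,a_j,\ldots,a_j^{m-1})$.  It is a submatrix of the Jacobian of (P2),
and $V(a)^{-1}$ is a submatrix of the Jacobian of (P3).  Both problems have $2m$
inputs and $m$ outputs, so the relevant matrix has width at most $\ell+3m$.  Fix
distinct constants $\omega_1,\ldots,\omega_m$.  At $a_j=\omega_{\pi(j)}$, both
\[
  \bigl(V(a)V(\omega)^{-1}\bigr)^{\mathsf T}
  \qquad\text{and}\qquad V(\omega)V(a)^{-1}
\]
equal the permutation matrix with pattern $\pi$.

\emph{The B\'ezout cofactor.}  Put $n=\lfloor m/2\rfloor$ and rename the nodes
$x_1,\ldots,x_{m-n},y_1,\ldots,y_n$.  Adjoin the $x_i$ to the ground field, and
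let $Y(X)=\prod_j(X-y_j)$.  Evaluating \eqref{eq:bezout} at $x_i$ gives
\begin{equation}\label{eq:half}
  t(x_i)=\frac1{Z'(x_i)}=\frac{c_i}{Y(x_i)},
  \qquad c_i=\prod_{k\ne i}(x_i-x_k)^{-1}.
\end{equation}
Each $t(x_i)$ is now a constant linear combination of the outputs.  The
$n\times n$ matrix $(\partial t(x_i)/\partial y_j)_{i,j\le n}$ therefore has
width at most $\ell+n+m$.  By \eqref{eq:half}, multiplying its $i$th row by
$Y(x_i)^2/c_i$ yields
\begin{equation}\label{eq:lagrange}
  W_{ij}=\prod_{k\ne j}(x_i-y_k),
\end{equation}
and $\wid(W)\le\ell+2m$.  At $y_j=x_{\pi(j)}$, the entry \eqref{eq:lagrange} is
nonzero exactly when $i=\pi(j)$.

\emph{The Vandermonde determinant.}  Use the same names for the nodes, keeping
all of them as variables.  For $i,j\le n$,
\[
  \partial_{x_i}\frac{\partial_{y_j}\Delta}{\Delta}=\frac1{(x_i-y_j)^2}.
\]
Multiplying row $i$ by $Y(x_i)^2$ gives the matrix whose entries are the squares
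of \eqref{eq:lagrange}.  It has width at most $3\ell+3n$.  It has pattern $\pi$
when the $x_i$ are distinct constants and $y_j=x_{\pi(j)}$.

\emph{One elementary symmetric polynomial.}  Put $k=\lfloor m/2\rfloor$ and
$n=\lfloor(m-2)/4\rfloor$, so that
\begin{equation}\label{eq:range}
  2n-2<k-2\le m-2n.
\end{equation}
Call the variables $x_1,\ldots,x_n$, $y_1,\ldots,y_n$, and
$z_1,\ldots,z_{m-2n}$.  Define
\[
  P_i=\prod_{h\ne i}(1+x_hT),\qquad Q_j=\prod_{h\ne j}(1+y_hT).
\]
Then
\[
  W_{ij}:=\partial_{x_i}\partial_{y_j}e_k=\varphi_z(P_iQ_j),
\]
where $\varphi_z$ is the linear form on polynomials of degree at most $2n-2$
given by $\varphi_z(T^d)=e_{k-2-d}(z)$.  The matrix $W$ has width at most
$3\ell+5n$.

By \eqref{eq:range}, the indices $k-2-d$ lie between $1$ and $m-2n$.  Since $\K$
is algebraically closed, a suitable choice of $z$ makes $\varphi_z$ any
prescribed linear form.  Take distinct nonzero constants $x_i$, put
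$\rho_i=-1/x_i$, and choose $z$ so that $\varphi_z(P)=\sum_hP(\rho_h)$.  Then
$W_{ij}=P_i(\rho_i)Q_j(\rho_i)$, with $P_i(\rho_i)\ne0$.  At $y_j=x_{\pi(j)}$
this matrix has pattern $\pi$.
\end{proof}

The B\'ezout case does not reconstruct $Z$ from $(s,t)$, a step that can fail in
positive characteristic~\cite{Zeng2026}.  Identity \eqref{eq:half} recovers only
the values of the factor belonging to half of the nodes, and it does so over
every field.

\section{Deciding whether the pair exists}\label{sec:decision}

A \emph{computation tree} over $\K$ is a finite tree of arithmetic operations
and tests.  A test asks whether an input or a computed value is zero; over $\R$
it may ask for the sign of that value.  The tree must never divide by zero and
must answer correctly on every input in $\K^m$.  Its \emph{additive cost} is the
largest number of additions on a path.  Multiplications, divisions, and tests
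are free, so comparing two values costs one subtraction.

\begin{theorem}[Element distinctness]\label{thm:decision}
Let $\K$ have characteristic zero.  Every computation tree that decides whether
$a_1,\ldots,a_m$ are pairwise distinct has additive cost
$\Omega(m\log m/\log\log m)$.
\end{theorem}

\begin{proof}
Let $\ell$ be the additive cost.  When only zero tests are allowed, the
\emph{sign} of a value will mean whether or not it is zero.

Consider only the paths taken by some input, and apply Lemma~\ref{lem:normal}
along each of them.  The sign of a quotient of terms is determined by the signs
of the inputs and of the $g_j$.  The path of an input is therefore determined by
the signs of its $m$ coordinates and of the at most $\ell$ polynomials $g_j$
that it meets in succession.  So there are at most $3^{m+\ell}$ such paths.

For a path $P$, let $\mathcal G_P$ consist of the variables and of those $g_j$ on
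$P$ that are not the zero polynomial.  Put
\[
  F_P=\prod_{g\in\mathcal G_P}g,\qquad\text{so that}\quad\A(F_P)\le\ell.
\]
Let $n=\lfloor m/2\rfloor$, and name the inputs
$x_1,\ldots,x_{m-n},y_1,\ldots,y_n$.  With new variables $\alpha_i,\beta_j$,
define
\[
  W_P=\Bigl(\alpha_i\beta_j\,
      \partial_{x_i}\frac{\partial_{y_j}F_P}{F_P}\Bigr)_{i,j\le n}.
\]
Theorem~\ref{thm:linear} gives $\wid(W_P)\le3\ell+4n$.  We show that every
$\pi\in S_n$ is the pattern of a limit of some $W_P$.

Fix $\pi$ and use the coordinates $x$ and $\delta_j=y_j-x_{\pi(j)}$.  Write each
$g\in\bigcup_P\mathcal G_P$ as a polynomial in $\delta$ with coefficients in
$\K[x]$.  Give the $\delta_j$ positive integer weights $w_j$ such that, within
each $g$, different monomials in $\delta$ have different weights.  Let
$c_g(x)\delta^{k(g)}$ be the part of $g$ of lowest weight.  Choose
$\xi\in\K^{m-n}$ with distinct coordinates and with every $c_g(\xi)\ne0$.
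Consider the curve
\begin{equation}\label{eq:curve}
  x=\xi,\qquad\delta_j=\tau^{w_j}.
\end{equation}
Take $\tau>0$ sufficiently small if signs are tested over $\R$, and take
$\tau\in\K$ outside a finite set otherwise.  Then each $g$ has the sign of
$c_g(\xi)$, and the $m$ inputs are distinct.  All these inputs follow one
accepting path $P$.

Suppose that, for some $j$, we had $k_j(g)=0$ for every $g\in\mathcal G_P$.
Replacing $\delta_j$ by zero in \eqref{eq:curve} would preserve the lowest part
of each such $g$, and hence its sign for suitable $\tau$.  The modified input
would follow $P$ and be accepted, although $y_j=x_{\pi(j)}$.  This is impossible.
Multiplying the lowest parts, we obtain
\[
  F_P=c(x)\,\delta^{k}(1+R),\qquad c(\xi)\ne0,\quad k_1,\ldots,k_n\ge1.
\]
Here $R$ is a finite sum of Laurent monomials in $\delta$ of positive weight,
with coefficients in $\K(x)$ that are regular at $\xi$.

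In the coordinates $(x,\delta)$, let
$\vartheta_j=\delta_j\,\partial/\partial\delta_j$, and let $D_i$ be the
derivative with respect to $x_{\pi(i)}$ with $\delta$ held fixed.  The original
partial derivatives are
\[
  \partial_{y_j}=\delta_j^{-1}\vartheta_j,\qquad
  \partial_{x_{\pi(i)}}=D_i-\delta_i^{-1}\vartheta_i.
\]
Thus $\partial_{y_j}F_P/F_P=(k_j+R_j)/\delta_j$, where
$R_j=\vartheta_jR/(1+R)$.  The operators $\vartheta_i$ and $D_i$ preserve
weights, so $R_j$, $\vartheta_iR_j$, and $D_iR_j$ all vanish at $\tau=0$ along
\eqref{eq:curve}.

Extend the curve by $\alpha_{\pi(i)}=\delta_i$ and $\beta_j=\delta_j$.  The entry
$(\pi(i),j)$ of $W_P$ becomes
\[
  \delta_iD_iR_j-\vartheta_iR_j+
  \begin{cases}k_j+R_j,&i=j,\\0,&i\ne j.\end{cases}
\]
At $\tau=0$ its value is $k_j$ for $i=j$ and zero otherwise.  In characteristic
zero the integers $k_j$ are nonzero in $\K$, so this limit has pattern $\pi$.

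Applying Theorem~\ref{thm:pattern} to each path now gives
\[
  n!\le3^{m+\ell}\,(\lceil\log n\rceil+1)^{3\ell+4n}.
\]
Taking logarithms proves the theorem.
\end{proof}

Over $\R$, sorting decides distinctness with $O(m\log m)$ subtractions and sign
tests.  Theorem~\ref{thm:decision} says that unlimited free multiplications and
divisions can save at most a factor $O(\log\log m)$.

\section{Near-optimality in approximate complexity}\label{sec:upper}

In the limit, multiplications can replace linear combinations.  The device
below is elementary, and we claim no novelty for it.

\begin{proposition}\label{prop:simulate}
Suppose that $f\in\Q(a_1,\ldots,a_N)^r$ has an SLP over $\Q$ with $L$ nonscalar
multiplications and divisions.  Over every field of characteristic zero,
\[
  \uA(f)\le3L+N+r.
\]
\end{proposition}

\begin{proof}
List the inputs and the nonscalar results as $h_1,\ldots,h_{N+L}$.  Each
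nonscalar operation has two operands that are affine combinations, with rational
coefficients, of earlier $h_j$.  The outputs are such combinations too.

We inductively compute $\tilde h_j\in\OO$ reducing to $h_j$, and spend one
addition on $E_j=1+\eps\tilde h_j$.  Given a combination $c_0+\sum_jc_jh_j$,
choose an integer $q>0$ such that all $qc_j$ are integers.  Then
\[
  \frac1{q\eps}\Bigl((1+\eps)^{qc_0}\prod_jE_j^{qc_j}-1\Bigr)
\]
lies in $\OO$ and reduces to that combination.  It costs one addition, because
$1+\eps$ is a constant.  Products of approximations remain in $\OO$.  So do the
quotients, since each divisor has nonzero reduction.  Altogether we use
$(N+L)+2L+r$ additions.
\end{proof}

\begin{corollary}\label{cor:near}
In characteristic zero, each of \textup{(P1)--(P6)}, and also the pair $(s,t)$,
has approximate additive complexity between $\Omega(m\log m/\log\log m)$ and
$O(m\log m)$.  Multiplication of two polynomials of degree $<m$ has approximate
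additive complexity $O(m)$.
\end{corollary}

\begin{proof}
Over $\Q$, multiplying polynomials of degree $O(d)$, or dividing them with
remainder by a monic divisor, takes $O(d)$ nonscalar operations.  Product and
remainder trees therefore solve (P1), (P2), (P3), and (P6) with $O(m\log m)$ such
operations~\cite{BorodinMoenck1974,BCS1997}.  Interpolating the values
$1/Z'(a_i)$ gives $t$, and then $s=(1-tZ')/Z$.

For $\Delta$, let $Z_v$ be the subproduct at a vertex $v$ of the product tree.
Let $R_v$ be the product of all factors $X-a_i$ to the left of $v$, reduced
modulo $Z_v$.  The root has $R_v=1$, and the left and right children $v_0,v_1$
satisfy
\[
  R_{v_0}=R_v\bmod Z_{v_0},\qquad R_{v_1}=R_vZ_{v_0}\bmod Z_{v_1}.
\]
Each level costs $O(m)$ nonscalar operations.  Leaf $j$ carries
$\prod_{i<j}(a_j-a_i)$, and the product of the leaves is $\Delta$.  Now apply
Proposition~\ref{prop:simulate} and Theorem~\ref{thm:main}.
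\end{proof}

The remaining gap disappears at logarithmic depth.  The \emph{additive depth} of
an SLP is the largest number of additions on a directed path.  The lower bound
below applies the count of Shoup and Smolensky~\cite{ShoupSmolensky1997} to our
linearization.

\begin{proposition}\label{prop:depth}
Fix $C>0$.  Over every field, a program of additive depth at most $C\log m$ that
approximates $e_1,\ldots,e_m$ has $\Omega_C(m\log m)$ additions.  In
characteristic zero there is an approximating program with $O(m\log m)$
additions and additive depth $O(\log m)$.
\end{proposition}

\begin{proof}
Suppose the program has $\ell$ additions and additive depth $d$.  By
\eqref{eq:first}, the entries of the family $M$ in \eqref{eq:jacobian} have total
degree at most $d$.  The matrix $W$ in the proof of Theorem~\ref{thm:symmetric}
is thus the reduction of a value of a family in $\nu\le\ell+2m$ parameters whose
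entries have total degree at most $d+2$.

Repeat the proof of Theorem~\ref{thm:pattern}, replacing $\Phi_\pi$ by the product
of the $m$ entries in the positions $(\pi(j),j)$.  These products also satisfy
\eqref{eq:separate}.  Counting monomials of total degree at most $m(d+2)$ gives
\[
  m!\le\binom{\nu+m(d+2)}{\nu}.
\]
The right side increases with $\nu$.  If $\nu\le cm\log m$ and $d\le C\log m$, its
logarithm is at most
\[
  \bigl(c\log(e(1+C/c))+o(1)\bigr)\,m\log m.
\]
For a sufficiently small $c=c(C)>0$ and large $m$, this is less than $\log m!$.
Hence $\ell=\Omega_C(m\log m)$.

For the upper bound, perform each multiplication in the product tree by
evaluation and interpolation at rational constants.  This gives $O(m\log m)$
nonscalar operations in $\lceil\log m\rceil$ layers.  The simulation in
Proposition~\ref{prop:simulate} uses additive depth two for each layer and two
for the outputs.
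\end{proof}

\section{Complexity consequences and unresolved scope}\label{sec:conclusion}

B\'ezout inversion, evaluation, and interpolation need superlinearly many
additions over every field, however many multiplications accompany them.  In
characteristic zero, approximate additive complexity also separates these
problems from polynomial multiplication by a factor
$\Omega(\log m/\log\log m)$.

We have not proved the bound $\Omega(m\log m)$ for programs of unrestricted
depth.  The count in Section~\ref{sec:count} cannot do so by itself.  An
$n\times n$ matrix has at most $4^n$ minors, so products of $b$ minors span a
space of dimension at most $4^{nb}$, and separating $n!$ patterns requires
$b=\Omega(\log n)$.  By Corollary~\ref{cor:near}, a bound beyond $m\log m$ in
characteristic zero would need a method that distinguishes exact from approximate
computation.

Theorem~\ref{thm:decision} does not cover positive characteristic, where the
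multiplicities $k_j$ may vanish in the field.  Over a finite field,
Theorem~\ref{thm:main} concerns programs that compute the stated rational
functions formally.  It says nothing about programs that merely agree with them
at the points of that field.  Finally, the question of~\cite{Zeng2026}, whether
$O(m\log m)$ operations suffice in total, is not settled here.

\section*{Reproducibility and disclosure}

This note was written by a language model.  No proof depends on a computer
calculation.  The lower bounds are proved in full above, and the upper bounds
use only the classical algorithms cited.  Table~\ref{tab:bounds} collects the
results.

\begin{table}[ht]
\centering
\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.47\textwidth}
                    >{\raggedright\arraybackslash}p{0.25\textwidth}
                    >{\raggedright\arraybackslash}p{0.19\textwidth}@{}}
\toprule
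Setting & Lower bound & Upper bound here \\
\midrule
(P1)--(P6), any field, exact or approximate SLP
  & $\Omega(m\log m/\log\log m)$ & --- \\
(P1)--(P6), characteristic zero, approximate SLP
  & $\Omega(m\log m/\log\log m)$ & $O(m\log m)$ \\
(P1), characteristic zero, approximate SLP of additive depth $O(\log m)$
  & $\Omega(m\log m)$ & $O(m\log m)$ \\
Distinctness, characteristic zero, zero tests
  & $\Omega(m\log m/\log\log m)$ & --- \\
Distinctness over $\R$, sign tests
  & $\Omega(m\log m/\log\log m)$ & $O(m\log m)$ \\
\bottomrule
\end{tabular}
\caption{Numbers of additions and subtractions when all other operations are
free.}
\label{tab:bounds}
\end{table}

\end{document}
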